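\documentclass[journal]{IEEEtran}
\usepackage{amsthm,amsmath,amssymb}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\begin{document}

\title{A Short Proof of Fault Isolatability for Reduced Models of Uncertain Nonlinear Parabolic PDE Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of the fault isolatability theorem of Zhang, Yuan, Zeng and Wang for uncertain nonlinear parabolic partial differential equation (PDE) systems. As in the original theorem, the monitored system is the Galerkin reduced model, the errors of the learned models and the deviation of the fault from its trained class have known bounds, and the fault terms are continuous in time. The adaptive threshold is first made constant by shifting the residual. The shifted residual is then estimated by one integral inequality, whose proof consists of cutting the time interval at a single explicit point. The same inequality gives the companion detectability theorem. Both theorems are obtained under weaker conditions on the duration of the fault signal. For the scalar residual equation, the new isolation condition is optimal up to the case of equality.
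\end{abstract}

\begin{IEEEkeywords}
Partial differential equations, fault detection and isolation, adaptive threshold, integral inequality, distributed parameter systems.
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{P}{arabolic} partial differential equations (PDEs) describe many transport and reaction processes. Fault detection (FD) and fault isolation (FI) for such processes are often based on a few dominant modes, which are extracted by the Galerkin method \cite{EG07}. Estimators of these modes generate residuals, and decisions are made by comparing the residuals with thresholds. A basic question is how large a fault must be, and for how long, before a correct decision is guaranteed.

Several tools are available for this question. In \cite{ZPP02}, isolability of faults in nonlinear systems was analyzed through adaptive thresholds and fault mismatch functions. The schemes of \cite{WC11,CWH14} store the system dynamics in constant neural network (NN) models, obtained by deterministic learning \cite{WH09}, and monitor time averages of the absolute residuals. Zhang, Yuan, Zeng and Wang \cite{ZYZW22} combined averaged residuals with adaptive thresholds for parabolic PDE systems, building on the FD scheme of \cite{ZYZSW20}. Their main result is an isolatability condition \cite[Th.~3]{ZYZW22}, which is accompanied by a detectability condition \cite[Th.~2]{ZYZW22}.

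The difficulty in proving these results is that a residual may have the wrong sign when the fault signal becomes large. It must then pass through zero, and meanwhile the threshold is moving. In \cite{ZYZW22}, this is handled by introducing two nested sets of times at which the residual is below or close to the threshold. Each set is argued to be an interval, its length is estimated from its first point, and the averaging window is divided into four parts that are bounded separately. Detection is treated by another argument of the same kind. We are not aware of any other proof of the isolatability theorem.

In this paper, we give a proof that does not follow the residual through these stages. A shift removes the motion of the threshold. We then bound the absolute value of the shifted residual from below by its negative before a certain instant, and by the residual itself afterwards. The instant is chosen so that the unknown initial value cancels, and it does not depend on the residual. The use of a sign function orthogonal to the unknown term is classical. It underlies A.~A. Markov's criterion for best $L^1$ approximation \cite{Ach56}, from which we borrow the idea. No result from the literature is needed in the proofs.

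The contributions are the following. They concern the reduced model, under the continuity and error bounds of Assumptions \ref{as_cont}--\ref{as_sim}.
(i) The isolatability and detectability theorems of \cite{ZYZW22} are both derived, with their original constants, from one elementary inequality.
(ii) Their duration conditions are replaced by weaker ones.
(iii) The new isolation condition is shown to be optimal for the scalar residual equation, except possibly when it holds with equality.

Section \ref{sec_pre} proves the inequality and describes the system. Section \ref{sec_id} specifies the learned models. Sections \ref{sec_fd} and \ref{sec_fi} treat detection and isolation, and can be read independently of each other. Section \ref{sec_num} compares the conditions numerically, and Section \ref{sec_con} concludes.

\noindent\textbf{Notation.} For a fixed window length $T>0$ and a scalar signal $v$, let $\|v(t)\|_1:=\frac1T\int_{t-T}^t|v(s)|\,ds$. A signal is taken to be zero before the time at which it is initialized. Differential equations and inequalities hold almost everywhere. For $b>0$ and $L\ge0$, we write
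\begin{equation}\label{G}
G_b(L):=\frac2b\ln\cosh\frac{bL}{2}=\int_0^L\tanh\frac{bs}{2}\,ds .
\end{equation}

\section{Preliminaries and Problem Formulation}\label{sec_pre}

\subsection{An Integral Inequality}

\begin{lemma}\label{lem}
Let $b,\alpha>0$, and let $y$ be absolutely continuous on an interval $I=[t_a,t_b]$ of length $L$. If $\dot y+by\ge b\alpha$ on $I$, then
\begin{equation}\label{key}
\int_I|y|\,dt\ge\alpha\,G_b(L).
\end{equation}
\end{lemma}

\begin{proof}
The function $g(t):=e^{bt}(y(t)-\alpha)$ is nondecreasing on $I$. Define $c\in I$ by
\begin{equation}\label{cut}
2e^{-bc}=e^{-bt_a}+e^{-bt_b},
\end{equation}
so that $e^{-bt}$ has the same integral $w$ over $[t_a,c]$ and over $[c,t_b]$. Since $y-\alpha=ge^{-bt}$,
\[
\int_{t_a}^c(y-\alpha)\,dt\le g(c)\,w\le\int_c^{t_b}(y-\alpha)\,dt .
\]
Therefore
\[
\int_I|y|\,dt\ge\int_c^{t_b}y\,dt-\int_{t_a}^cy\,dt\ge\alpha(t_a+t_b-2c).
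\]
Multiplying (\ref{cut}) by $\frac12e^{b(t_a+t_b)/2}$ and taking logarithms gives $t_a+t_b-2c=G_b(L)$.
\end{proof}

To compare (\ref{key}) with the conditions of \cite{ZYZW22}, we place two rectangles under the graph of $\alpha\tanh(bs/2)$. This increasing function reaches a height $h\in(0,\alpha)$ at
\[
s=\tau(h):=\frac1b\ln\frac{\alpha+h}{\alpha-h}.
\]
For $0<h_1\le h_2<\alpha$, it thus exceeds $h_1\mathbf 1_{\{s>\tau(h_1)\}}+(h_2-h_1)\mathbf 1_{\{s>\tau(h_2)\}}$ at every $s>0$. Integration over $[0,L]$, with $L>0$, yields
\begin{equation}\label{rect}
\alpha G_b(L)>h_2L-h_1\tau(h_1)-(h_2-h_1)\tau(h_2).
\end{equation}

\subsection{Problem Formulation}

The plant in \cite{ZYZW22} is the parabolic PDE
\[
\frac{\partial x}{\partial t}=a_1\frac{\partial x}{\partial z}+a_2\frac{\partial^2x}{\partial z^2}+f(x,u)+\beta(t-t_0)\phi^k(x,u)
\]
on a bounded spatial interval, with linear boundary conditions. Here $u$ is the input, $f$ is the unknown dynamics, $\phi^k$ is a fault, and $\beta(t-t_0)$ is the unit step at the fault time $t_0$. Projecting onto $m$ slow eigenfunctions and discarding the fast modes gives
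\begin{equation}\label{sys}
\dot x_{s_i}=\lambda_ix_{s_i}+f_{s_i}(x_s,u)+\beta(t-t_0)\phi^k_{s_i}(x_s,u)
\end{equation}
for $i=1,\dots,m$, with known $\lambda_i$ and measured $x_s$. Theorems 2 and 3 of \cite{ZYZW22} are statements about (\ref{sys}), and so are ours. From now on, functions of $(x_s,u)$ are evaluated along the monitored trajectory and regarded as measurable, locally bounded functions of time.

\begin{assumption}\label{as_cont}
The fault terms $\phi^k_{s_i}$, both trained and occurring, are continuous in time.
\end{assumption}

This holds for the locally Lipschitz faults of \cite{ZYZW22} whenever $u$ is continuous. It serves only to ensure that a term which does not vanish on an interval has a fixed sign there. The proofs in \cite{ZYZW22} rely on the same property.

\section{Models of System Uncertain Dynamics}\label{sec_id}

A training phase supplies constant NN models $\bar W_i^{k\top}S(x_s,u)$ for the normal mode $k=0$, where $\phi^0_{s_i}=0$, and for the trained faults $k=1,\dots,N$. Their errors are
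\begin{equation}\label{err}
\varepsilon_i^k:=f_{s_i}+\phi^k_{s_i}-\bar W_i^{k\top}S(x_s,u).
\end{equation}

\begin{assumption}\label{as_err}
There are known constants $\xi_i^*>0$ such that $|\varepsilon_i^k|<\xi_i^*$ along the monitored trajectory, for all $i$ and $k$.
\end{assumption}

\begin{remark}
This is \cite[Eq.~(10)]{ZYZW22}. It defines the constants $\xi_i^*$ that appear in the thresholds and in the hypotheses of both theorems there. We do not need $\xi_i^*$ to be small, and the weights may come from any training method. In particular, the identification result \cite[Th.~1]{ZYZW22}, which comes from \cite{WH09}, is neither used nor reproved.
\end{remark}

\section{Fault Detection Scheme}\label{sec_fd}

\subsection{FD Estimator and Decision Making}

Given gains $b_i^0>0$, the FD estimators of \cite{ZYZW22} are
\[
\dot{\bar x}_i^0=-b_i^0(\bar x_i^0-x_{s_i})+\lambda_ix_{s_i}+\bar W_i^{0\top}S(x_s,u),
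\]
with $\bar x_i^0(0)=x_{s_i}(0)$. By (\ref{sys}) and (\ref{err}), the residual $\tilde x_i^0:=\bar x_i^0-x_{s_i}$ obeys
\begin{equation}\label{fdres}
\dot{\tilde x}_i^0+b_i^0\tilde x_i^0=-\varepsilon_i^0-\beta(t-t_0)\phi^k_{s_i}.
\end{equation}
The threshold is $\bar e_i^0:=(\xi_i^*+\varrho_i)/b_i^0$, where $\varrho_i\ge0$ is a design margin. A fault is declared at a time $t_d$ if $\|\tilde x_i^0(t_d)\|_1>\bar e_i^0$ for some $i$.

\subsection{Detectability Condition}

\begin{theorem}\label{th_fd}
Consider (\ref{sys}) under Assumptions \ref{as_cont} and \ref{as_err}. Fix $i$ and write $b=b_i^0$, $\xi=\xi_i^*$, $\varrho=\varrho_i$. Let $I=[t_a,t_b]$ be an interval with $t_a\ge t_0$ and length $L\le T$, on which $|\phi^k_{s_i}|\ge\mu$ for a constant $\mu>2\xi+2\varrho$. If
\begin{equation}\label{fdold}
L\ge\frac1b\ln\frac{7\mu-6\xi}{\mu-2\xi}+\frac{4T(\xi+\varrho)}{3\mu-2\xi},
\end{equation}
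or, more generally, if
\begin{equation}\label{fdnew}
(\mu-\xi)\,G_b(L)>(\xi+\varrho)T,
\end{equation}
then $\|\tilde x_i^0(t_b)\|_1>\bar e_i^0$, so the fault is detected at time $t_b$.
\end{theorem}

\begin{proof}
Let $\sigma\in\{-1,1\}$ be the sign of $\phi^k_{s_i}$ on $I$, and let $\alpha:=\mu-\xi$. By (\ref{fdres}), $y:=-\sigma b\tilde x_i^0$ satisfies $\dot y+by\ge b\alpha$ on $I$. Lemma \ref{lem} gives $bT\|\tilde x_i^0(t_b)\|_1\ge\alpha G_b(L)$, so (\ref{fdnew}) implies the conclusion.

For $h:=(3\mu-2\xi)/4\in(0,\alpha)$, condition (\ref{fdold}) reads $h(L-\tau(h))\ge(\xi+\varrho)T$. It therefore implies (\ref{fdnew}), by (\ref{rect}) with $h_1=h_2=h$.
\end{proof}

With (\ref{fdold}) and $\mu=\min_I|\phi^k_{s_i}|$, this is \cite[Th.~2]{ZYZW22}.

\section{Fault Isolation Scheme}\label{sec_fi}

\subsection{FI Estimator and Decision Making}

Suppose that a fault $l'$ has occurred in (\ref{sys}) and has been detected at time $t_d\ge t_0$. Given gains $b_i>0$, the FI estimators of \cite{ZYZW22} are
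\[
\dot{\bar x}_i^k=-b_i(\bar x_i^k-x_{s_i})+\lambda_ix_{s_i}+\bar W_i^{k\top}S(x_s,u),
\]
with $\bar x_i^k(t_d)=x_{s_i}(t_d)$, for $k=1,\dots,N$. In terms of the mismatch $\rho_i^{k,l'}:=\phi^k_{s_i}-\phi^{l'}_{s_i}$, the residual $\tilde x_i^k:=\bar x_i^k-x_{s_i}$ obeys
\begin{equation}\label{fires}
\dot{\tilde x}_i^k+b_i\tilde x_i^k=\rho_i^{k,l'}-\varepsilon_i^k,\qquad\tilde x_i^k(t_d)=0.
\end{equation}
Each trained fault $k$ comes with known tolerance functions $\bar\rho_i^k(x_s,u)\ge0$. The occurring fault is similar to a trained fault $l$ in the following sense \cite[Assumption~3]{ZYZW22}.

\begin{assumption}\label{as_sim}
For all $i$ and all $t\ge t_d$, $|\rho_i^{l,l'}|\le\bar\rho_i^l$.
\end{assumption}

The adaptive thresholds are
\begin{equation}\label{thr}
\begin{aligned}
\bar e_i^k(t)&:=\frac{\xi_i^*}{b_i}+\|r_i^k(t)\|_1,\\
r_i^k(t)&:=\int_{t_d}^te^{-b_i(t-s)}\bar\rho_i^k(s)\,ds\qquad(t\ge t_d).
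\end{aligned}
\end{equation}
Fault $k$ is \emph{excluded} at a time $t^k>t_d$ if $\|\tilde x_i^k(t^k)\|_1>\bar e_i^k(t^k)$ for some $i$. The occurring fault is identified as similar to $l$ if $l$ is never excluded and every $k\ne l$ is excluded at some time $t^k$. The isolation time is then $t_{iso}:=\max_{k\ne l}t^k$.

\subsection{Isolatability Condition}

\begin{theorem}\label{th_fi}
Consider (\ref{sys}) under Assumptions \ref{as_cont}--\ref{as_sim}. Suppose that for each $k\ne l$ there are an index $i$, an interval $I=[t_a^k,t_b^k]$ with $t_a^k\ge t_d$ and length $L\le T$, and constants $\mu,R$ with the following properties, where $b=b_i$ and $\xi=\xi_i^*$. First, $\bar\rho_i^k\le R$ for $t\ge t_d$, and
\begin{equation}\label{gap}
|\rho_i^{k,l'}|-\bar\rho_i^k\ge\mu>2\xi\quad\text{on }I.
\end{equation}
Second,
\begin{equation}\label{fiold}
\begin{aligned}
L\ge{}&\frac{2\xi+2R}{\mu+2R}\Big(T+\frac1b\ln\frac{\mu+2R+\xi}{\mu-2\xi}\Big)\\
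&+\frac{\mu-2\xi}{\mu+2R}\cdot\frac1b\ln\frac{3\mu+4R}{\mu-2\xi},
\end{aligned}
\end{equation}
or, more generally,
\begin{equation}\label{finew}
(\mu+R-\xi)\,G_b(L)>(R+\xi)T .
\end{equation}
Then $\|\tilde x_i^k(t_b^k)\|_1>\bar e_i^k(t_b^k)$ for each $k\ne l$, and the occurring fault is identified as similar to $l$, with $t_{iso}=\max_{k\ne l}t_b^k$.
\end{theorem}

\begin{proof}
Solving (\ref{fires}) for $k=l$ gives $|\tilde x_i^l|\le\xi_i^*/b_i+r_i^l$ for every $i$. Averaging this bound shows that $l$ is never excluded.

Now fix $k\ne l$ and its index $i$, drop the indices, and set
\[
\alpha:=\mu+R-\xi,\qquad M:=R+\xi .
\]
By (\ref{thr}), $\dot r+br=\bar\rho$ for $t\ge t_d$, and $0\le br\le R$ at all times. Let $\sigma\in\{-1,1\}$ be the sign of $\rho$ on $I$, and define the shifted residual
\[
y:=\sigma b\tilde x+(R-br).
\]
By (\ref{fires}) and (\ref{gap}),
\[
\dot y+by=b\big(|\rho|-\sigma\varepsilon+R-\bar\rho\big)\ge b\alpha\quad\text{on }I .
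\]
Since $|y|\le b|\tilde x|+R-br$ everywhere and $I\subseteq[t_b-T,t_b]$, Lemma \ref{lem} gives
\begin{align*}
\alpha G_b(L)&\le\int_{t_b-T}^{t_b}\big(b|\tilde x|+R-br\big)\,dt\\
&=bT\big(\|\tilde x(t_b)\|_1-\bar e(t_b)\big)+MT .
\end{align*}
Hence (\ref{finew}) implies that $k$ is excluded at time $t_b$.

It remains to check that (\ref{fiold}) implies (\ref{finew}). Put $h:=\mu/2+R$. Then $0<M<h<\alpha$, and
\[
\tau(M)=\frac1b\ln\frac{\mu+2R}{\mu-2\xi},\qquad
\tau(h)=\frac1b\ln\frac{3\mu+4R-2\xi}{\mu-2\xi}.
\]
These logarithms are smaller than the corresponding ones in (\ref{fiold}). Multiplying (\ref{fiold}) by $h$ therefore gives
\[
hL\ge MT+M\tau(M)+(h-M)\tau(h).
\]
By (\ref{rect}) with $h_1=M$ and $h_2=h$, it follows that $\alpha G_b(L)>MT$, which is (\ref{finew}).
\end{proof}

\begin{remark}
Taking $\mu=\min_I(|\rho_i^{k,l'}|-\bar\rho_i^k)$ and $R=\max_{t\ge t_d}\bar\rho_i^k$ in (\ref{fiold}) gives \cite[Th.~3]{ZYZW22}. The interval length is misprinted there as $t_a^k-t_b^k$; its proof uses $t_b^k-t_a^k$. The heights $M$ and $h$ correspond to the two levels used in that proof, and the height in the proof of Theorem \ref{th_fd} is likewise taken from \cite{ZYZW22}. Here they are needed only to recover the original conditions, which amount to bounding the integral in (\ref{G}) from below by rectangles.
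\end{remark}

Theorem \ref{th_fi} is now proved. We add that the duration required by (\ref{finew}) cannot be shortened on the basis of (\ref{fires}) and the given bounds alone.

\begin{proposition}\label{prop}
Let $b,\xi>0$, $R\ge0$, $\mu>2\xi$ and $0<L\le T$ satisfy $(\mu+R-\xi)G_b(L)<(R+\xi)T$. Let $\bar\rho\equiv R$. Then there are continuous signals $\varepsilon$ and $\rho$, with $|\varepsilon|<\xi$ and with $\rho-\bar\rho=\mu$ on an interval of length $L$ after $t_d$, for which the scalar residual (\ref{fires}) and threshold (\ref{thr}) satisfy $\|\tilde x(t)\|_1<\bar e(t)$ for all $t\ge t_d$.
\end{proposition}

\begin{proof}
With $\alpha$ and $M$ as above, choose $\delta\in(0,\xi)$ so small that $K:=(\alpha+\delta)G_b(L)+\delta<MT$. By (\ref{thr}), $bT\bar e(t)\to MT$ as $t\to\infty$. We can thus choose $t_a>t_d+1$ such that $bT\bar e(t)>K$ for $t\ge t_a-1$. On $I=[t_a,t_b]$, where $t_b=t_a+L$, set
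\[
b\tilde x(t):=(\alpha+\delta)\big(1-e^{-b(t-c)}\big),
\]
with $c$ given by (\ref{cut}). This function changes sign at $c$ and makes every step in the proof of Lemma \ref{lem} an equality, with $\alpha+\delta$ in place of $\alpha$. So $b\int_I|\tilde x|\,dt=(\alpha+\delta)G_b(L)$. Extend $\tilde x$ to a $C^1$ function that vanishes outside $[t_a-1,t_b+1]$ and satisfies $b\int_{\mathbb R\setminus I}|\tilde x|\,dt<\delta$.

Define $\varepsilon:=\xi-\delta$ and $\rho:=\dot{\tilde x}+b\tilde x+\varepsilon$. Then (\ref{fires}) holds, and $\rho=\mu+R$ on $I$. Finally, $\|\tilde x(t)\|_1=0<\bar e(t)$ for $t\le t_a-1$, and $bT\|\tilde x(t)\|_1<K<bT\bar e(t)$ afterwards.
\end{proof}

The proposition concerns the residual equation. It does not assert that these signals arise from a particular PDE.

\section{Numerical Comparison}\label{sec_num}

Take $b=2$, $T=2.5$ and $\xi=0.086$, which are the values for the first mode of the catalytic rod in \cite{ZYZW22}, together with the illustrative value $R=0.2$. The table lists the critical durations $L$ of the two isolation conditions, rounded to two decimals.
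\begin{center}
\begin{tabular}{c|ccc}
$\mu$ & $0.4$ & $1$ & $2$\\ \hline
Condition (\ref{fiold}) & $2.58$ & $1.59$ & $1.13$\\
Condition (\ref{finew}) & $2.07$ & $1.26$ & $0.87$
\end{tabular}
\end{center}
For $\mu=0.4$, no interval with $L\le T$ satisfies (\ref{fiold}), whereas (\ref{finew}) holds for $2.07\le L\le T$.

\section{Conclusions}\label{sec_con}

We have derived the isolatability and detectability theorems of \cite{ZYZW22} from one integral inequality. The proof of isolatability consists of a shift of the residual and a single cut of the time interval. In the same setting, namely the reduced model with continuous fault terms and known error bounds, it yields the weaker duration condition (\ref{finew}). For the scalar residual equation, this condition is optimal up to the case of equality.

\end{document}
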